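\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\calerr}{\mathrm{calerr}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Play}{\textsf{Play}}
\DeclareMathOperator{\sgn}{sign}

\title{The Fourth-Root Barrier for Sign Preservation,\\ and Calibration with Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan et al.\ broke the $T^{2/3}$ barrier for sequential calibration with a forecaster that knows the true probability of each outcome and misreports it in order to cancel earlier errors. Their analysis rests on a bound for the game of sign preservation with reuse. We prove tight limits on what such a forecaster can achieve.

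We show that the value of the game with $n$ cells and $s$ rounds is at most $8n^{1/4}\sqrt s$, and that a self-repelling walk attains this bound up to a factor of $O(\log n)$ for a suitable $s$. It follows that when the true probabilities take $m$ values and $T\ge m^7$, the optimal calibration error is $\tilde\Theta(m^{1/4}\sqrt T)$. Truthful forecasting guarantees only $O(\sqrt{mT})$.

We then let the forecaster see the true probabilities of the next $T^\eta$ rounds. For every $\eta$ we determine the optimal exponent in terms of the game. In particular, $T^{0.64}$ rounds of lookahead do not improve the exponent at all. The lower bound uses a new oblivious adversary that may stop at every scale.
\end{abstract}

\section{Introduction}

A forecaster is \emph{calibrated} if, among the days on which it announces probability $p$, the event occurs with frequency close to $p$ \cite{dawid}. One might expect the best way to be calibrated to be reporting the true probabilities. This is false. A forecaster who knows the truth can do polynomially better by misreporting it, using later days to cancel the chance fluctuations of earlier ones. This paper is about how much can be gained in this way.

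\paragraph{Sequential calibration}
In each of $T$ rounds a forecaster predicts $p_t\in[0,1]$ and then sees an outcome $y_t\in\{0,1\}$. Its calibration error is
\[
\calerr(T):=\sum_p|E_T(p)|,\qquad\text{where } E_t(p):=\sum_{i\le t:\,p_i=p}(y_i-p).
\]
Foster and Vohra \cite{fv} achieved expected error $O(T^{2/3})$ against any adversary, and fair coins force $\Omega(\sqrt T)$. Qiao and Valiant \cite{qv} improved the lower bound using a combinatorial game. Dagan, Daskalakis, Fishelson, Golowich, Kleinberg and Okoroafor \cite{ddfgko} introduced a variant of that game, \emph{sign preservation with reuse} (SPR), whose value with $n$ cells and $s$ rounds is written $\opt(n,s)$. They proved $\opt(n,n)=O(n^{1-\eps})$ for some $\eps>0$ and deduced an error bound of $O(T^{2/3-\eps/18})$. They also gave an oblivious adversary forcing $\Omega(T^{0.54389})$. Efficient forecasters and explicit exponents followed \cite{zhang,df,chen}.

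Most recently, Noarov \cite{noarov} and Zou \cite{zou} showed that SPR determines the optimal exponent. In Zou's formulation, the minimax error is $T^{\gamma^*+o(1)}$, where
\begin{equation}\label{eq:gamma}
\gamma^*=\max_{\alpha\ge0}\frac{1+b(\alpha)}{2+\alpha},
\qquad b(\alpha):=\lim_{n\to\infty}\log_n\opt(n,\lfloor n^\alpha\rfloor).
\end{equation}
The game itself remains unsolved. Noarov proves $0.58008<\gamma^*<0.60791$, and Zou proves $0.709<b(1)\le0.884$.

The upper bound of \cite{ddfgko} uses the minimax theorem, as in \cite{hart}, to assume that the forecaster is told the probability $q_t$ that $y_t=1$. If the $q_t$ take $m$ values, reporting them truthfully gives error $O(\sqrt{mT})$. To do better, the forecaster biases its errors in a direction that it hopes later rounds will let it cancel. Its difficulty is that it does not know where the probabilities will move next. This suggests two ways to ask how far the method can go.

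\begin{question}\label{q:main}
How much of the factor $\sqrt m$ can be removed by cancelling errors? How much more can be gained if the forecaster is told the probabilities in advance?
\end{question}

\paragraph{Our contributions}
If $T$ rounds are divided into $s$ epochs, each preserved sign represents an error of about $\sqrt{T/s}$. The first part of Question~\ref{q:main} therefore concerns the largest value of $\opt(n,s)/\sqrt s$. We determine it up to a logarithm.

\begin{theorem}[Fourth-root barrier for SPR]\label{thm:spr}
For all $n,s\ge1$ we have $\opt(n,s)\le8n^{1/4}\sqrt s$. For every sufficiently large $n$ there is an $s=O(n^{3/2})$ with
\[
\opt(n,s)\ge\Omega\big(n^{1/4}\sqrt s/\log n\big).
\]
Consequently $\max_{\alpha\ge0}\big(b(\alpha)-\alpha/2\big)=1/4$.
\end{theorem}

To our knowledge this is the first supporting line of $b$ with slope in $(0,1)$ to be identified explicitly.

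Let $\Cal(T,m,H)$ be the optimal expected calibration error when the probabilities lie in a known set of size at most $m$, and the forecaster knows $q_t,\dots,q_{t+H-1}$ before choosing $p_t$. Section~\ref{sec:model} gives the formal model.

\begin{theorem}[Fourth-root barrier for calibration]\label{thm:levels}
For all $m,H$ and $T\ge2$ we have $\Cal(T,m,H)=O(m^{1/4}\sqrt T\log^5T)$. If $m$ is sufficiently large and $T\ge\max\{m^7,m^3H\}$, then
\[
\Cal(T,m,H)\ge\Omega\big(m^{1/4}\sqrt T/\log^2m\big).
\]
For any fixed $\delta>0$, the weaker condition $T\ge m^\delta\max\{m^{7/2},m^{3/2}H\}$ gives $\Cal(T,m,H)\ge m^{1/4-o(1)}\sqrt T$ as $m\to\infty$.
\end{theorem}

Thus cancelling errors replaces $\sqrt m$ by $m^{1/4}$ and can do no more, even when the lookahead is an inverse-polynomial (in $m$) fraction of the whole horizon. Our third result treats unrestricted probabilities and every amount of lookahead.

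\begin{theorem}[Calibration with lookahead]\label{thm:look}
For every $\eta\in[0,1]$ we have $\Cal(T,\infty,\lceil T^\eta\rceil)=T^{\theta(\eta)+o(1)}$, where
\[
\theta(\eta):=\max\left\{\frac{1+b(\alpha)}{2+\alpha}\ :\ \alpha\ge0,\ \ \eta(2+\alpha)\le2\right\}.
\]
\end{theorem}

The adversaries in Theorems~\ref{thm:levels} and~\ref{thm:look} draw all the probabilities before play begins, from a law that the forecaster may know. The case $\eta=0$ recovers the exponent $\gamma^*$ of \cite{noarov,zou}. Combining Theorems~\ref{thm:spr} and~\ref{thm:look} shows that this exponent withstands a great deal of foresight.

\begin{corollary}\label{cor:threshold}
There is a threshold $\eta^*$ with $0.64<\eta^*<0.84$ such that $\theta(\eta)=\gamma^*$ for $\eta\le\eta^*$, while $1/2<\theta(\eta)<\gamma^*$ for $\eta^*<\eta<1$.
\end{corollary}

As by-products we get $\opt(n,n)\le8n^{3/4}$ and $\gamma^*\le3/5$. We do not determine $\gamma^*$ or $b(1)$, and we do not improve Noarov's numerical lower bound on $\gamma^*$.

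Several ingredients come from earlier work. The weighted game and the reflection argument in Lemma~\ref{lem:dual} are from \cite{noarov,zou}. The forecaster of Section~\ref{sec:upper} adapts Zou's, including its accounts, descents and age classes. The potential in Section~\ref{sec:labeler} is the expected perturbed maximum familiar from online learning \cite{kv}. The walk in Section~\ref{sec:pointer} is a discrete form of the true self-repelling motion, and we analyze it by the usual Ray--Knight method \cite{toth,tw}. Noarov's lower bound on $\gamma^*$ \cite[Section 6]{noarov} also rests on random walks that are kept apart, and we claim no priority for that idea. What Theorem~\ref{thm:spr} adds is a pointer and a labeler whose exponents match.

\section{Preliminaries}

\subsection{Online prediction with announced probabilities}\label{sec:model}

Fix $1\le H\le T$. The adversary announces a set $Q\subseteq[0,1]$ of size at most $m$; for $m=\infty$ we take $Q=[0,1]$. Before round $t$ it must have announced $q_i\in Q$ for all $i\le\min\{T,t+H-1\}$. The forecaster then chooses $p_t\in[0,1]$, and $y_t\sim\mathrm{Ber}(q_t)$ is drawn with fresh randomness. Announcements may depend on the history at the time they are made. We write $\Cal(T,m,H)$ for the minimax value of $\E[\calerr(T)]$. It is nonincreasing in $H$.

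\subsection{Sign preservation with reuse}

The game is played on $n$ initially empty cells for at most $s$ rounds. In each round the \emph{pointer} either ends the game or chooses an empty cell $c$. The \emph{labeler} may remove any minuses to the left of $c$ and any pluses to its right, and then writes a sign in $c$. The pointer maximizes the final number of signs and the labeler minimizes it. The value is $\opt(n,s)$.

Let $w=w_1w_2\cdots$ be a finite word over $[n]$. Position $t$ is a \emph{right survivor} if $w_i>w_t$ for all $i>t$, and a \emph{left survivor} if $w_i<w_t$ for all $i>t$. \emph{Weak} survivors are defined with non-strict inequalities. For a random word, let $u_t$ and $v_t$ be the probabilities that position $t$ is a right and a left survivor, given the history through that position. The history may contain more than the letters.

In the \emph{weighted game}, the labeler reads a word online and answers each letter with positive weights $A_t,B_t$ satisfying $A_tB_t\ge1$. It pays $A_t$ for each right survivor and $B_t$ for each left survivor. Let $W(n,s)$ be the smallest total it can guarantee on all words of length at most $s$. Running a separate labeler on each block of $r$ cells gives
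\begin{equation}\label{eq:split}
W(n,s)\le\lceil n/r\rceil\,W(r,s).
\end{equation}
The following relations are essentially in \cite{noarov,zou}. We prove them in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
Let $n,s\ge1$.
\begin{enumerate}
\item[(a)] Every random word $w$ over $[n]$ satisfies $\E\sum_t\min\{u_t,v_t\}\le\E\lceil|w|/s\rceil\cdot\opt(n,s)$.
\item[(b)] Some random word of length at most $s$ satisfies $\E\sum_t\min\{u_t,v_t\}\ge\max\{1,\opt(n,s)/2\}$.
\item[(c)] $\opt(n,s)\le W(n,s)\le O(\log^2(2s))\sqrt{\opt(n^2,s^2)}$.
\end{enumerate}
\end{lemma}

We also use these facts from \cite[Section 3.1]{zou}. The limit defining $b$ exists, $b$ is continuous and concave with $0\le b(\alpha)\le\min\{1,\alpha\}$, and
\begin{equation}\label{eq:uniform}
\opt(n,s)\le2n^{b(\log_ns)}\qquad\text{for all }n\ge2,\ s\ge1.
\end{equation}

\section{Overview of the proofs}

This section is informal and is not used later.

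\paragraph{The labeler}
The labeler keeps a height for each cell and perturbs the heights by a random walk. The plus weight of a cell is the expected amount by which it exceeds every cell to its left, and the minus weight is defined symmetrically. Each family of weights sums to at most the expected maximum height, which starts at $O(\sqrt n)$. The two sides of a cell are independent under the walk. As a result, raising a cell until its two weights have product $\lambda^2$ increases the expected maximum by at most $\lambda^2$. After $s$ rounds, $O((\sqrt n+s\lambda^2)/\lambda)$ signs remain.

\paragraph{The pointer}
The pointer follows a walk that keeps its left and right departures from each cell balanced. The walk takes about $n^{3/2}$ steps to cross the board. At a typical step, $u_t$ and $v_t$ are independent, each with mean about $n^{-1/2}$. Hence $\E\sum_tu_tv_t$ has order $\sqrt n$. Keeping the steps at which both probabilities exceed a well-chosen threshold matches the labeler's bound.

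\paragraph{The effect of lookahead}
It is tempting to defeat lookahead $H$ by holding each probability for more than $H$ rounds. However, suppose the forecaster sees that the probability is about to jump from $q$ to $q'>q$. It can predict a value $p$ slightly below $q'$ and quickly build up negative error there. After the jump it can spend many rounds slowly undoing this error, and those rounds cost it nothing.

Our adversary makes such stored error expensive. It plays a hierarchy of small games, each of which may end after any move. Any error present in the interval of a game then has a good chance of lasting to the end, whatever its sign. We show that most rounds create error at some level of the hierarchy, or consume error that was stored there.

\section{Equivalence between Calibration with Lookahead and Sign Preservation}

This section gives the two reductions. Appendix~\ref{app:main} chooses their parameters to prove Theorems~\ref{thm:levels} and~\ref{thm:look}.

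\subsection{Upper bounding calibration error}\label{sec:upper}

\begin{theorem}\label{thm:upper}
If $H=1$ or $m=\infty$, then
\[
\Cal(T,m,H)\le O(\log^5T)\cdot\max_{H\le L\le2T}\sqrt L\cdot W\big(\min\{m,\lceil\sqrt L\rceil\},\lfloor2T/L\rfloor\big).
\]
\end{theorem}

Write $\Gamma$ for the maximum in this bound. Taking $L=2T$ shows that $\Gamma\ge\sqrt T$.

We first give a rule for a single resolution $1/n$. It reads a word online and assigns each position an action $+$, $-$ or $\downarrow$, where $\downarrow$ means ``use a finer resolution''. Its \emph{cost} is the sum of two kinds of charges:
\begin{itemize}
\item $H/n$ for each $+$ at a weak right survivor and each $-$ at a weak left survivor;
\item $n$ for each cell that receives at least one $\downarrow$ at a weak survivor of either kind.
\end{itemize}

\begin{lemma}\label{lem:rule}
For words of length at most $2T/H$ over a known set of at most $\min\{n,m\}$ cells, there is a rule of cost $O(\Gamma\log^3T)$.
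\end{lemma}

\begin{proof}
Following \cite{zou}, define the \emph{age} $a_t:=t-\max(\{0\}\cup\{i<t:w_i<w_t\})$, and define $a_t'$ in the same way with $w_i>w_t$. Sort the positions into $O(\log^2T)$ classes according to $(\lfloor\log_2a_t\rfloor,\lfloor\log_2a'_t\rfloor)$. A \emph{run} is a maximal block of equal consecutive letters in the subword formed by one class.

We claim that if $t$ is a weak right survivor of $w$, then every later run of its class has a letter strictly larger than $w_t$. Otherwise there are $t<i<t'$ in the class with $w_i>w_t=w_{t'}$. Let $[2^e,2^{e+1})$ be the range of $a$ in this class. Since $a_{t'}=a_t+t'-t$, we have $t'-t<2^e$. But then $a_i\le i-t<2^e$, a contradiction. The symmetric claim holds for weak left survivors.

For each class and each $j\ge0$, keep a separate optimal weighted labeler. Put $L:=2^jH$ and $\kappa:=\sqrt L/n$. When a run reaches its $2^j$-th position, pass its letter to labeler $j$ and obtain weights $A,B$. This labeler receives at most $2T/L$ letters. The positions of the run with ranks in $[2^j,2^{j+1})$ form a \emph{group}, and all receive the same action. If $\max\{A,B\}\ge\kappa$, the action is the sign with the larger weight. Otherwise it is $\downarrow$.

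By the claim, if a group contains a weak survivor, then its query is a strict survivor, in the same direction, of the word read by labeler $j$. A group with a sign costs at most
\[
L/n=\kappa\sqrt L\le\min\{1,\kappa\}\sqrt L\,\max\{A,B\}.
\]
A group with $\downarrow$ has $\kappa>1$ and $\min\{A,B\}\ge1/\kappa$, so it costs at most
\[
n=\sqrt L/\kappa\le\min\{1,\kappa\}\sqrt L\,\min\{A,B\}.
\]
In both cases the cost is at most $\min\{1,\kappa\}\sqrt L$ times the labeler's payment for the query. The total for one labeler is thus at most $\min\{1,\kappa\}\sqrt L\,W(\min\{n,m\},\lfloor2T/L\rfloor)$, which is at most $2\Gamma$ by \eqref{eq:split}. There are $O(\log^3T)$ labelers.
\end{proof}

\paragraph{The forecaster}
The \emph{levels} are $n=1,2,4,\dots,n_{\max}$, where $\sqrt T\le n_{\max}<2\sqrt T$. Cell $c\in[n]$ of level $n$ is the interval $[(c-1)/n,c/n)$, with $1$ added to the last cell. It has a \emph{plus account} with prediction $\max\{0,(c-2)/n\}$ and a \emph{minus account} with prediction $\min\{1,(c+1)/n\}$. To use an account is to make its prediction $p$ and add $y_t-p$ to its \emph{balance}. The calibration error is at most the sum of the absolute balances.

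The forecaster works in batches. If a batch starts at round $t$, let $h:=\min\{H,T-t+1\}$, and let $\bar q$ be the average of $q_t,\dots,q_{t+h-1}$.
\begin{enumerate}
\item \emph{Correction.} Suppose some account, of level $n$ and prediction $p$, has balance above $1$ and $\bar q\le p-1/n$, or balance below $-1$ and $\bar q\ge p+1/n$. Use it until its balance enters $[-1,1]$ or $h$ rounds have passed. Then start a new batch.
\item \emph{Placement.} Otherwise, at each level $n<n_{\max}$, find the cell $c$ containing $\bar q$. Append $c$ to one of three words kept at that level, chosen by $c\bmod3$, and obtain an action from Lemma~\ref{lem:rule}. The action at level $n_{\max}$ is always $+$. At the first level whose action is a sign, use the account of that sign in the cell containing $\bar q$, for $h$ rounds.
\end{enumerate}
There are at most $2T/H$ placements. If $H=1$ then $\bar q\in Q$, so each level uses only a known set of at most $m$ cells. Hence Lemma~\ref{lem:rule} applies.

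\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider an account of level $n$ in cell $c$ whose final balance exceeds $1$; balances below $-1$ are symmetric. Its \emph{final stretch} consists of its batches from the last one that began with balance at most $1$. That first batch is a placement. The others are placements or downward corrections that run for their full $h$ rounds.

Put $\lambda:=1/n$. Let $X$ be the sum of $y_t-p$ over the $h$ rounds following the start of a batch. By Hoeffding's lemma,
\[
\E[e^{\lambda X}\mid\text{past}]\le\exp\big(h\lambda(\bar q-p)+h\lambda^2/8\big).
\]
This is at most $e^{3h\lambda^2}$ for a placement on a plus account. It is at most $1$ for a downward correction, and for a placement on a minus account with $p<1$. An account with $p=1$ never has positive balance.

From any fixed starting round, multiply the factors $e^{\lambda X}$ of the account's batches, each divided by its bound. Set the product to zero if an upward or interrupted correction occurs. This is a nonnegative supermartingale, so it ever exceeds $T^4$ with probability at most $T^{-4}$. Take a union bound over accounts, starting rounds and both directions. Except with probability $O(T^{-2})$, every account as above has final balance at most
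\begin{equation}\label{eq:balance}
1+4n\ln T+3K/n.
\end{equation}
Here $K$ is the number of placement rounds in the final stretch for a plus account, and $K=0$ for a minus account.

After the first batch of the final stretch, every placement on any account has $\bar q>p-1/n$, since otherwise a correction would be available. Its cell at level $n$ is therefore at least $c-2$, and its cell at level $n/2$ is at least $\lceil c/2\rceil-1$. Distinct letters of one word differ by at least $3$. So each placement in the final stretch is a weak right survivor in its words at levels $n$ and $n/2$, where these words exist. Its action at level $n/2$ was $\downarrow$.

Now sum \eqref{eq:balance}. The terms $3K/n$ are covered by the sign charges of level $n$, except at level $n_{\max}$, where they total $O(\sqrt T)$. For $n\ge2$ the terms $4n\ln T$ are covered, up to a factor $O(\log T)$, by the $\downarrow$ charges of level $n/2$, because each cell has four accounts directly below it. Level $1$ has only two accounts. The remaining terms, including all balances in $[-1,1]$, total $O(\sqrt T)$. Lemma~\ref{lem:rule}, summed over $O(\log T)$ levels, gives $O(\Gamma\log^5T)$. The exceptional event contributes $O(1)$.
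\end{proof}

\subsection{Lower bounding calibration error}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n,s,k,L$ be positive integers with $g:=\opt(n,s)/(8\ln(2s))\ge1$. Suppose that
\[
L\ge1000\,knH,\qquad \sqrt L\ge ks(3n)^k,\qquad T\ge2s^kL,\qquad m\ge2+\sum_{d=0}^kn^d.
\]
Then there is a random sequence $q_1,\dots,q_T$, with values in a fixed set of size at most $m$, on which every forecaster with lookahead $H$ has $\E[\calerr(T)]\ge g^k\sqrt L/1000$.
\end{theorem}

We start from a word with a worst-case preservation probability, as in \cite[Definition 6.1]{ddfgko}, and add the possibility of stopping.

\begin{lemma}\label{lem:gadget}
There are $\eps\in(0,1]$ and a random word over $[n]$, of length at most $s$ and expected length $\nu\ge g/\eps$, with two properties. Given any prefix, including the empty one, the word ends there with probability at least $1/(2s)$. Given any nonempty prefix, $u_t,v_t\ge\eps$.
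\end{lemma}

\begin{proof}
Take the word of Lemma~\ref{lem:dual}(b). Let $M(z)\le s$ be the expected number of positions with $\min\{u_t,v_t\}\ge z$. Then
\[
\max\{1,\opt(n,s)/2\}\le\int_0^1M(z)\,dz\le\tfrac12+\ln(2s)\max_zzM(z),
\]
so $\eps M(\eps)\ge2g$ for some $\eps$. Keep only the positions with $\min\{u_t,v_t\}\ge\eps$. Whether a position is kept depends only on the history, so the new word has $u_t,v_t\ge\eps$.

Finally, truncate the word after $Z$ letters, where $Z$ is independent and uniform on $\{0,\dots,s\}$. This preserves $u_t,v_t\ge\eps$ and gives stopping probability at least $1/(s+1)$. It keeps at least half the expected length, since $\E\min\{\ell,Z\}\ge\ell/2$ for $\ell\le s$.
\end{proof}

\paragraph{The adversary}
We build a random ordered tree in which each node $x$ has an interval $I_x$. The root has depth $0$ and interval $[0,1]$. For a node $x$ of depth $d<k$, divide the middle third of $I_x$ into $n$ equal half-open intervals, numbered from left to right. Draw an independent word from Lemma~\ref{lem:gadget}, and give $x$ one child for each letter, with the corresponding interval. Each node of depth $k$ is independently \emph{active} with probability $1/2$.

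Intervals of depth $d$ have length $(3n)^{-d}$ and are equal or disjoint. The expected number of nodes of depth $d$ is $\nu^d\le\nu^k$. The procedure $\Play(x)$ is as follows.
\begin{enumerate}
\item Play the midpoint of $I_x$ as the probability for $H$ rounds. We call this a \emph{pause}.
\item If $x$ has depth less than $k$, run $\Play$ on its children in order.
\item If $x$ has depth $k$ and is active, play its midpoint for $L$ \emph{working} rounds, and then for a second pause of $H$ rounds.
\end{enumerate}
The adversary runs $\Play$ on the root, which takes at most $s^k((k+2)H+L)\le T$ rounds. It then draws a fair \emph{final bit} and uses it as the probability in all remaining rounds. At most $2+\sum_{d\le k}n^d$ probabilities can occur. Note that $\Play(x)$ uses only probabilities in the middle third of $I_x$, and always ends with a pause.

\paragraph{Checkpoints}
A \emph{checkpoint} of $x$ is a time $\tau$ such that rounds $\tau+1,\dots,\tau+H$ form either a pause of $x$ itself or the last pause of $\Play(y)$ for a child $y$ of $x$. After this pause, $\Play(x)$ either ends or continues. At time $\tau$ the forecaster cannot yet see which.

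For $x$ of depth $d<k$, put $\delta_d:=(3n)^{-d}$ and $\omega_x(p):=\one[p\in I_x]$. For $x$ of depth $k$ with midpoint $q$, put
\[
\delta_k:=1/\sqrt L,\qquad\omega_x(p):=\one[p\in I_x]\cdot\min\{1,\delta_k/|q-p|\}.
\]
In both cases $\omega_x(p)\,|q_t-p|\le\delta_d$ throughout $\Play(x)$. Fix a forecaster, let $C:=\E[\calerr(T)]$, and define
\[
\|E_\tau\|_x:=\sum_p\omega_x(p)|E_\tau(p)|,\qquad
S_d:=\E\sum_{x\text{ of depth }d}\ \sum_{\text{checkpoints }\tau\text{ of }x}\|E_\tau\|_x.
\]

\begin{lemma}[Errors at checkpoints persist]\label{lem:persist}
Let $\rho_d:=\eps^k/(4s)$ for $d<k$, and $\rho_k:=\eps^k/4$. Then $S_d\le C/\rho_d+4H\delta_d\nu^k$ for all $d\le k$.
\end{lemma}

\begin{proof}
Generate the tree lazily, in the order of play. Consider a checkpoint $\tau$ of a node $x$ of depth $d$. Let $\mathcal G$ consist of the forecaster's random seed, the outcomes through round $\tau$, and all choices in the tree that precede the decision whether $\Play(x)$ continues after this pause. These determine $q_1,\dots,q_{\tau+H}$, and hence $E_\tau$.

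Let $\mathcal R$ be the event that $\Play(x)$ ends after this pause, that $x$ and each of its ancestors (the root excepted) is a right survivor in its parent's word, and that the final bit is $1$. Define $\mathcal L$ with left survivors and final bit $0$. Given $\mathcal G$, the conditions in each event are independent. By Lemma~\ref{lem:gadget}, both events have conditional probability at least $\rho_d$. Set
\[
\phi_{x,\tau}(p):=\rho_d\,\omega_x(p)\left(
\frac{\one_{\mathcal R}\,\one[E_\tau(p)>0]}{\Pr[\mathcal R\mid\mathcal G]}
-\frac{\one_{\mathcal L}\,\one[E_\tau(p)<0]}{\Pr[\mathcal L\mid\mathcal G]}\right)\in[-1,1].
\]
For a given $p$, this can be nonzero only at the last checkpoint of the last node of depth $d$ whose interval contains $p$. Therefore
\begin{equation}\label{eq:test}
\calerr(T)\ge\sum_{x,\tau}\sum_p\phi_{x,\tau}(p)E_T(p)
=\sum_{x,\tau}\Big(\sum_p\phi_{x,\tau}(p)E_\tau(p)+\sum_{t>\tau}\phi_{x,\tau}(p_t)(y_t-p_t)\Big).
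\end{equation}

Given $\mathcal G$, the first inner sum has mean $\rho_d\|E_\tau\|_x$. In the second, $\phi_{x,\tau}$ is determined by the whole tree and the history through $\tau$, so replacing $y_t$ by $q_t$ does not change the expectation. After this replacement the terms with $t>\tau+H$ are nonnegative, since $q_t$ lies to the right of $I_x$ on $\mathcal R$ and to its left on $\mathcal L$. Each of the $H$ terms of the pause has conditional mean at least $-2\rho_d\delta_d$.

The expected number of checkpoints at depth $d$ is at most $2\nu^k$. Taking expectations in \eqref{eq:test} gives $C\ge\rho_d(S_d-4H\delta_d\nu^k)$.
\end{proof}

During a working round, the nodes being played form a path from the root to depth $k$. The round has \emph{depth} $d$ if the deepest node on this path whose interval contains $p_t$ has depth $d$. Let $N_d$ be the expected number of working rounds of depth $d$, so that
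\begin{equation}\label{eq:total}
N_0+\dots+N_k=L\nu^k/2.
\end{equation}

\begin{lemma}[Working rounds leave errors at checkpoints]\label{lem:work}
For $d<k$ we have $N_d\le18nS_d/\delta_d+9nH\nu^k$. Moreover $N_k\le41S_k/\delta_k+L\nu^k/32$.
\end{lemma}

\begin{proof}
Condition on the whole tree. If $\tau<\tau'$ are consecutive checkpoints of $x$, then every function $\chi$ with $|\chi|\le\omega_x$, even a random one, satisfies
\begin{equation}\label{eq:increment}
\|E_\tau\|_x+\|E_{\tau'}\|_x\ge\sum_{\tau<t\le\tau'}\chi(p_t)(y_t-p_t).
\end{equation}

Suppose $x$ has depth $d<k$. The rounds in $(\tau,\tau']$ consist of one pause followed by all of $\Play(y)$ except its last pause, for a child $y$. Let $\chi$ be $+1$ on the part of $I_x$ to the left of $I_y$, $-1$ on the part to its right, and $0$ elsewhere. Each round of the initial pause contributes at least $-\delta_d$ in expectation. In the other rounds $q_t$ lies in the middle third of $I_y$, so
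\[
\chi(p_t)(q_t-p_t)\ge\frac{\delta_d}{9n}\,\one[p_t\in I_x\setminus I_y].
\]
Summing \eqref{eq:increment} over all such pairs of checkpoints and averaging over the tree gives $2S_d\ge\delta_dN_d/(9n)-H\delta_d\nu^k$.

Now suppose $x$ has depth $k$ and is active, with midpoint $q\in[1/3,2/3]$. Consider the partial sums of $y_t-q$ over its working rounds, stopped when their absolute value first exceeds $2\sqrt L$. By Kolmogorov's inequality they stop with probability at most $1/16$. Let $\zeta\in[-1,1]$ be $\delta_k/3$ times the final value of the stopped sum, and take
\[
\chi(p):=\omega_x(p)\,\big(2\sgn(q-p)+\zeta\big)/3.
\]
Call round $t$ \emph{live} if it is a working round and the sum has not stopped before it. Then $\E[\zeta\,(y_t-q)\mid\text{past}]$ equals $\delta_kq(1-q)/3\ge2\delta_k/27$ in live rounds and $0$ in the others. Since also $|\E[\zeta\mid\text{past}]|\le1$,
\[
\E[\chi(p_t)(y_t-p_t)\mid\text{past}]
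\ge\frac{\omega_x(p_t)}3\Big(|q-p_t|+\frac{2\delta_k}{27}\one[t\text{ live}]\Big)
\ge\frac{\delta_k}{41}\,\one[p_t\in I_x,\ t\text{ live}].
\]
For the last step, note that each $p\in I_x$ has $\omega_x(p)=1$ or $\omega_x(p)|q-p|=\delta_k$. In expectation there are $\nu^k/2$ active nodes, each with at most $L/16$ working rounds that are not live. So \eqref{eq:increment} gives $S_k\ge(\delta_k/41)(N_k-L\nu^k/32)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Substituting Lemma~\ref{lem:persist} into Lemma~\ref{lem:work} gives
\begin{align*}
N_d&\le24s(3n)^k\,C/\eps^k+81nH\nu^k\qquad(d<k),\\
N_k&\le164\sqrt L\,C/\eps^k+164H\nu^k+L\nu^k/32.
\end{align*}
By \eqref{eq:total} and the two assumed lower bounds on $L$,
\[
L\nu^k/2\le188\sqrt L\,C/\eps^k+(0.245+1/32)L\nu^k.
\]
Hence $C\ge(\eps\nu)^k\sqrt L/1000\ge g^k\sqrt L/1000$.
\end{proof}

\section{An upper bound for the sign-preservation game}\label{sec:labeler}

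By Lemma~\ref{lem:dual}(c), the following lemma proves the upper bound in Theorem~\ref{thm:spr}.

\begin{lemma}\label{lem:labeler}
$W(n,s)\le8n^{1/4}\sqrt s$.
\end{lemma}

\begin{proof}
The labeler keeps heights $\ell(0),\dots,\ell(n+1)$, initially zero. The two end heights never change. Let $\xi_1,\dots,\xi_{n+1}$ be independent with density $e^{-|z|}/2$, and put $Z(c):=\ell(c)+\xi_1+\dots+\xi_c$. For $c\in[n]$ define
\[
a_c^+:=\Big(Z(c)-\max_{j<c}Z(j)\Big)_+,\qquad
a_c^-:=\Big(Z(c)-\max_{j>c}Z(j)\Big)_+,\qquad
\Psi:=\E\max_jZ(j).
\]
All expectations are over the $\xi_i$ alone, so the strategy will be deterministic. Initially $\Psi\le2\sqrt{2(n+1)}\le4\sqrt n$, by Doob's inequality. The sums of $a_c^+$ and of $a_c^-$ telescope, and $\E Z(0)=\E Z(n+1)=0$, so at all times
\begin{equation}\label{eq:telescope}
\sum_c\E a_c^+\le\Psi,\qquad\sum_c\E a_c^-\le\Psi.
\end{equation}

Fix $\lambda>0$. On reading the letter $c$, the labeler raises $\ell(c)$ by the least nonnegative amount that makes $\E a_c^+\cdot\E a_c^-\ge\lambda^2$. It answers with $A=\E a_c^+/\lambda$ and $B=\E a_c^-/\lambda$.

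We claim that this increases $\Psi$ by at most $\lambda^2$. If $\ell(c)$ was raised at all, then by continuity the product now equals $\lambda^2$. Since $\max_jZ(j)=\max_{j\ne c}Z(j)+\min\{a_c^+,a_c^-\}$, the increase is at most $\E\min\{a_c^+,a_c^-\}$, evaluated at the new height. The variable $a_c^+$ depends only on $\xi_1,\dots,\xi_c$, and $a_c^-$ only on $\xi_{c+1},\dots,\xi_{n+1}$. Therefore
\[
\E\min\{a_c^+,a_c^-\}\le\Pr[a_c^+>0]\cdot\E a_c^-.
\]
Moreover $a_c^+=(\xi_c-Y)_+$ for some $Y$ independent of $\xi_c$. Shifting the argument of the density by $z\ge0$ loses at most a factor $e^{z}$, so $\Pr[a_c^+>z]\ge e^{-z}\Pr[a_c^+>0]$. Integrating over $z$ gives $\Pr[a_c^+>0]\le\E a_c^+$, which proves the claim.

At the end, then, $\Psi\le4\sqrt n+s\lambda^2$. Right survivors occupy distinct cells. After a right survivor at $c$, no height at or to the left of $c$ changes, so $\E a_c^+$ keeps its value. Left survivors are symmetric. By \eqref{eq:telescope} the total payment is at most $2(4\sqrt n+s\lambda^2)/\lambda$. Take $\lambda=2n^{1/4}/\sqrt s$.
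\end{proof}

\section{A matching oblivious lower bound for the sign-preservation game}\label{sec:pointer}

Each site $x$ of a row holds a bit $\sigma_x$. A walker arriving at $x$ acts as follows.
\begin{itemize}
\item If $\sigma_x=0$, it sets $\sigma_x=1$ and steps left or right according to a fair coin.
\item If $\sigma_x=1$, it sets $\sigma_x=0$ and keeps moving in the same direction.
\end{itemize}
The walk ends when it leaves the row. After a random departure from $x$, the next departure from $x$ is in the opposite direction. A site visited infinitely often would therefore send the walker to both neighbors infinitely often. It follows that every trajectory is finite.

Let $f_r(\sigma_1,\dots,\sigma_r)$ be the probability that a walker entering a row of $r$ sites from the left leaves it on the right. Appending sites cannot increase this probability. Let $\pi_r$ be the mean of $f_r$ over uniformly random bits.

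\begin{lemma}\label{lem:cross}
$\pi_r=\Theta(r^{-1/2})$.
\end{lemma}

\begin{proof}
Sample the list of departures from each site in advance. The list at site $i$ begins with an R if $\sigma_i=1$, and continues with independent pairs, each equal to RL or LR with probability $1/2$. Put $D_0=1$. Let $D_i$ be the number of R's before the $D_{i-1}$-th L in the list at site $i$, with $D_i=0$ if $D_{i-1}=0$. When $D_{i-1}\ge1$,
\[
D_i=D_{i-1}-1+\sigma_i+\one[\text{pair number $D_{i-1}$ at site $i$ is RL}].
\]
For uniform bits, $D$ is thus a random walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$, absorbed at zero. By the reflection principle $\Pr[D_r>0]=\Theta(r^{-1/2})$.

It remains to show that the walker crosses exactly when $D_r>0$. Let $Y_i$ be its number of right steps from site $i$, with $Y_0=1$. If it leaves on the left, it makes $Y_{i-1}$ left steps from site $i$, and its last departure from each visited site is to the left. By induction $Y_i=D_i$, so $D_r=Y_r=0$. If it leaves on the right, it makes only $Y_{i-1}-1$ left steps from site $i$. By induction $Y_i\le D_i$, so $D_r\ge Y_r=1$.
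\end{proof}

Now take $3n$ sites with uniformly random bits, and let the walker enter from a uniformly random end. Its \emph{state} on arriving at a site consists of that site, its direction of motion, and all the bits.

\begin{lemma}\label{lem:uniform}
Every state is visited exactly $2^{-3n-1}$ times in expectation.
\end{lemma}

\begin{proof}
Let $P$ be the substochastic transition matrix and $\mu$ the initial distribution. Since all trajectories are finite, the vector $G$ of expected visits is the unique solution of $G=\mu+GP$. We check that the constant vector $2^{-3n-1}$ solves this equation.

A state that enters the row from outside has $\mu$-mass $2^{-3n-1}$ and no predecessor. Any other state has $\mu$-mass zero, and the walker has just left some site $x$. If now $\sigma_x=0$, the state has one predecessor, which leads to it with probability $1$. If now $\sigma_x=1$, it has two predecessors, one for each direction of arrival at $x$, and each leads to it with probability $1/2$. In either case its column of $P$ sums to $1$.
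\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:spr}]
Let $X$ be $f_{2n}$ evaluated at uniform bits. Then
\[
\pi_{2n}=\int_0^1\Pr[X\ge z]\,dz\le\frac{\pi_{2n}}2+\ln\frac2{\pi_{2n}}\cdot\max_z z\Pr[X\ge z].
\]
By Lemma~\ref{lem:cross} there is an $\eps\in(0,1]$ such that $\beta:=\Pr[X\ge\eps]$ satisfies $\eps\beta=\Omega(n^{-1/2}/\log n)$.

Call an arrival at a site $x\in\{n+1,\dots,2n\}$ \emph{good} if the current bits satisfy
\[
\sigma_x=0,\qquad f_{3n-x}(\sigma_{x+1},\dots,\sigma_{3n})\ge\eps,\qquad f_{x-1}(\sigma_{x-1},\dots,\sigma_1)\ge\eps.
\]
The three conditions involve disjoint sets of bits, and both rows have fewer than $2n$ sites. By Lemma~\ref{lem:uniform}, the expected number of good arrivals lies between $n\beta^2/2$ and $n/2$.

Condition on the walker reaching the middle $n$ sites, which has probability $\pi_n$. Let $w$ list the sites of the good arrivals, viewed as a word over $[n]$. Its expected length $\nu$ satisfies
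\[
\frac{n\beta^2}{2\pi_n}\le\nu\le\frac n{2\pi_n}=O(n^{3/2}).
\]
At a good arrival the conditioning event has already occurred, so it does not affect the future. With probability at least $\eps/2$ the walker steps right and never returns, and likewise to the left. Hence $u_t,v_t\ge\eps/2$ at every position of $w$.

With $s:=\lceil\nu\rceil$, Lemma~\ref{lem:dual}(a) gives $\opt(n,s)\ge\eps\nu/4$. Moreover
\[
\eps\sqrt\nu\ge\eps\beta\sqrt{n/(2\pi_n)}=\Omega(n^{1/4}/\log n).
\]
In particular $\nu\ge1$ for large $n$, so $s\le2\nu$ and $\opt(n,s)=\Omega(n^{1/4}\sqrt s/\log n)$.

Finally, the upper bound gives $b(\alpha)-\alpha/2\le1/4$ for all $\alpha$. By \eqref{eq:uniform} and continuity, equality holds at any limit point of the bounded sequence $\log_ns$.
\end{proof}

\appendix

\section{Proofs of the calibration theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
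For the upper bound we may take $H=1$. By Lemma~\ref{lem:labeler}, each term in the maximum of Theorem~\ref{thm:upper} is at most $8m^{1/4}\sqrt{2T}$.

For the lower bounds, let $s=O(n^{3/2})$ be given by Theorem~\ref{thm:spr}. The quantity $g$ of Theorem~\ref{thm:lower} then satisfies $g\ge c_0n^{1/4}\sqrt s/\log^2n\ge1$ for an absolute constant $c_0>0$ and all large $n$. Take $L=\lfloor T/(2s^k)\rfloor$. Whenever its hypotheses hold, Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:levels}
\Cal(T,m,H)\ge\Omega\Big(\sqrt T\,\big(c_0n^{1/4}/\log^2n\big)^k\Big).
\end{equation}
For the first bound take $k=1$ and $n=m-3$. The hypotheses require $T$ to exceed constant multiples of $m^{5/2}H$ and $m^{13/2}$, which holds for large $m$.

For the second bound, fix a large $n$ and let $k$ be the largest integer with $2n^k+2\le m$. As $m\to\infty$,
\[
s^k\le m^{3/2+O(1/\log n)},\qquad(ks)^2(3n)^{2k}\le m^{2+O(1/\log n)+o(1)}.
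\]
So the hypotheses hold for all large $m$, provided $n$ is large in terms of $\delta$. Then \eqref{eq:levels} is $m^{1/4-O(\log\log n/\log n)-o(1)}\sqrt T$, and $n$ can be taken arbitrarily large.
\end{proof}

Theorem~\ref{thm:spr} gives an $\alpha_0>0$ with $b(\alpha_0)=\alpha_0/2+1/4$. By concavity,
\begin{equation}\label{eq:positive}
b(\alpha)>\alpha/2\qquad\text{for }0<\alpha\le\alpha_0.
\end{equation}
Since $b$ is nondecreasing, it is positive for all $\alpha>0$.

\begin{proof}[Proof of Theorem~\ref{thm:look}]
Let $H=\lceil T^\eta\rceil$. For the upper bound, fix $L\in[H,2T]$ and put $r=\max\{2,\lceil\sqrt L\rceil\}$, $s=\lfloor2T/L\rfloor$ and $\alpha=\log_rs$. Then $r^{2+\alpha}\le8T$ and $r^2\ge T^\eta$, so $\eta(2+\alpha)\le2+o(1)$ uniformly in $L$. By Lemma~\ref{lem:dual}(c) and \eqref{eq:uniform},
\[
\sqrt L\,W(r,s)\le O(\log^2T)\,r^{1+b(\alpha)}\le O(\log^2T)\,(8T)^{\frac{1+b(\alpha)}{2+\alpha}}.
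\]
Theorem~\ref{thm:upper} and the continuity of $b$ give the bound $T^{\theta(\eta)+o(1)}$.

For the lower bound, the case $\eta=1$ is the $\Omega(\sqrt T)$ bound for fair coins, where lookahead reveals nothing. Otherwise fix $\alpha>0$ with $\eta(2+\alpha)<2$. Fix a large $n$ and put $s=\lfloor n^\alpha\rfloor$. Since $b(\alpha)>0$, we have $g\ge1$. Let $k$ be the largest integer with $2s^k(ks)^2(3n)^{2k}\le T$, and let $L=\lfloor T/(2s^k)\rfloor$.

As $T\to\infty$ we have $(9n^2s)^k=T^{1-o(1)}$, and so $L\ge T^{2/(2+\alpha)-o(1)}\ge1000knH$. Theorem~\ref{thm:lower} applies and yields
\[
\liminf_{T\to\infty}\log_T\Cal(T,\infty,H)\ge\frac{\log(3ng)}{\log(9n^2s)}.
\]
The right side tends to $(1+b(\alpha))/(2+\alpha)$ as $n\to\infty$. By continuity, the supremum over the allowed $\alpha$ is $\theta(\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $\alpha^*$ be the smallest maximizer in \eqref{eq:gamma}, and put $\eta^*:=2/(2+\alpha^*)$. Then $\theta(\eta)=\gamma^*$ exactly when $\eta\le\eta^*$. By \eqref{eq:positive}, $\theta(\eta)>1/2$ for all $\eta<1$. The bounds $b(\alpha^*)\le1/4+\alpha^*/2$ and $b(\alpha^*)\le\alpha^*$ give
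\[
8\big(\gamma^*-\tfrac12\big)\le\eta^*\le2(1-\gamma^*).
\]
Noarov's bound $\gamma^*>0.58008$ \cite{noarov} now gives $0.64<\eta^*<0.84$. Comparing the two ends of the display also gives $\gamma^*\le3/5$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\emph{Part (a).} Cut the word into consecutive pieces of at most $s$ letters, and feed each piece to a fresh deterministic optimal SPR labeler. If a requested cell is occupied, skip the request and read the sign already there. This attaches a sign to each position as a function of its prefix. Count the pluses at right survivors and the minuses at left survivors. The expected count is at least $\E\sum_t\min\{u_t,v_t\}$. The counted signs occupy distinct cells and are never removed, so each piece contains at most $\opt(n,s)$ of them.

\medskip\noindent
\emph{Part (b).} Let $U$ be the maximum of $\E\sum_t\min\{u_t,v_t\}$ over random words of length at most $s$. A one-letter word shows that $U\ge1$. Consider tables assigning a number $z\in[0,1]$ to each prefix, with payment $z$ at a right survivor and $1-z$ at a left survivor. By the minimax theorem, some table pays at most $U$ on every word.

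In SPR, remove every removable sign, and write $+$ exactly when $z\ge1/2$. Each remaining plus was written at a right survivor, and each remaining minus at a left survivor. Hence $\opt(n,s)\le2U$.

\medskip\noindent
\emph{Part (c).} The same rounding, writing $+$ exactly when $A_t\ge1$, gives $\opt(n,s)\le W(n,s)$.

For the other inequality, restrict to tables with $A_t\in[1/s,s]$ and $B_t=1/A_t$. The payment is convex in the table, so by the minimax theorem it suffices to answer a known random word. Let $A_t$ be the point of $[1/s,s]$ closest to $\sqrt{v_t/u_t}$, with any choice if $u_t=v_t=0$. Then $u_tA_t+v_tB_t\le2\sqrt{u_tv_t}+1/s$. The expected payment is thus at most $2G+1$, where $G:=\E\sum_t\sqrt{u_tv_t}$.

Positions with $\min\{u_t,v_t\}<s^{-2}$ contribute at most $1$ to $G$. Sort the others into $O(\log^2(2s))$ dyadic classes of the form $u_t\in[\eps_1,2\eps_1)$, $v_t\in[\eps_2,2\eps_2)$. Some class has expected size $\nu$ with
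\[
G\le1+O(\log^2(2s))\cdot\nu\sqrt{\eps_1\eps_2}.
\]
Form a word of length at most $s^2$ over $[n]^2$, ordered lexicographically, by substituting an independent reflected copy of the random word for each letter. In expectation, $\nu^2$ positions have both their outer and inner positions in the chosen class. Reflection exchanges the two survival probabilities. So, given the history of the construction, each such position survives in each direction with probability at least $\eps_1\eps_2$. Part (a) gives $\nu^2\eps_1\eps_2\le\opt(n^2,s^2)$, which completes the proof. \qed

\end{document}
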